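\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,array,algorithm,algorithmic,hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\EB}{\mathbb{E}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rps}{\mathfrak{R}^{\rm ps}_T}
\newcommand{\Rre}{\mathfrak{R}^{\rm re}_T}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

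\begin{titlepage}
\centering
\vspace*{0.7in}
{\Large\bfseries Intrinsic Volumes Determine the Minimax Regret of Strongly Convex Online Optimization with Two-Point Bandit Feedback\par}
\vspace{2em}
\begin{abstract}
We determine the minimax regret of strongly convex online optimization with two-point bandit feedback on every convex body, up to absolute constant factors. Let a non-anticipating adaptive adversary choose $G$-Lipschitz, $\mu$-strongly convex losses on $\cK\subset\RB^d$, where $\mu\operatorname{diam}(\cK)\le G/2$. For every horizon $T\ge d$, the minimax regret is of order
\[
\cC_T=\frac{G^2}{\mu}\,\log\sum_{j=0}^d V_j(\cK)\left(\frac{\mu\sqrt T}{\sqrt{2\pi}\,G}\right)^{j},
\]
where $V_j$ is the $j$-th intrinsic volume. The formula holds both for pseudo-regret and for regret against the realized hindsight minimizer.

The upper bound is valid in all dimensions. An algorithm based on Euclidean projections has realized regret $O(\cC_T+(G^2/\mu)\log(1/\delta))$ with probability $1-\delta$. In the worst case this is $O(d\log T+\log(1/\delta))$, compared with the $O(d^2\log T+d\log(1/\delta))$ bound of \citet{ye}. On structured domains the dimension can disappear: for bounded monotone sequences the minimax regret is of order $T^{1/3}$ for all $T\le d^3$. The lower bound combines two adversaries that shape their noise according to the learner's past queries.
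\end{abstract}
\vfill
\end{titlepage}
\setcounter{page}{2}

\section{Introduction}

In online convex optimization (OCO) with two-point bandit feedback, a learner and an adversary play $T$ rounds on a convex body $\cK\subset\RB^d$. In round $t$ the adversary fixes a convex loss $\ell_t$, knowing the past but not the learner's fresh randomness. The learner picks two points $y_t^+,y_t^-\in\cK$, sees their losses, and pays the average. Write
\[
A_T=\sum_{t=1}^T\frac{\ell_t(y_t^+)+\ell_t(y_t^-)}2,\qquad
L_T(x)=\sum_{t=1}^T\ell_t(x),\qquad
R_T=A_T-\min_{x\in\cK}L_T(x).
\]
\citet{ye} emphasizes that three kinds of guarantee must be kept apart. One can bound the \emph{pseudo-regret} $\max_x\EB[A_T-L_T(x)]$. One can bound $A_T-L_T(x)$ with high probability for each fixed $x$. Or one can bound the \emph{realized regret} $R_T$, whose comparator depends on the learner's own randomness through the adversary's reactions.

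For strongly convex losses, \citet{adx} proved pseudo-regret $O(d^2\log T)$, and \citet{yu} give $O(d\log T)$. \citet{ye} obtained $O(d\log T)$ with high probability against a fixed comparator, and realized regret $O(d^2\log T)$ by a union bound over a cover of $\cK$. These upper bounds describe the domain only through its dimension and radii. They do not say what two-point feedback costs on a given domain, or whether that cost depends on the notion of comparator.

We answer both questions. The relevant quantity is the \emph{Wills functional} $W$, the suitably normalized sum of the intrinsic volumes of a convex body. For every $\cK$ and every $T\ge d$, the minimax pseudo-regret and the minimax expected realized regret are both within absolute constant factors of
\begin{equation}\label{eq:C}
\cC_T=\frac{G^2}{\mu}\log W\!\left(\frac{\mu\sqrt T}{G}\,\cK\right).
\end{equation}
No logarithmic factor is lost, which matters in a problem whose regret may itself be logarithmic. As $\mu\to0$, the formula tends to $G\sqrt T\,w(\cK)$, where $w$ is the Gaussian width. As $T\to\infty$, the volume term dominates and gives $(dG^2/2\mu)\log T$. The other intrinsic volumes govern the range in between, where the regret can follow nonparametric rates such as $T^{1/3}$.

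\paragraph{Our contributions.}
\begin{enumerate}
\item We prove the characterization \eqref{eq:C} for all convex bodies and all $T\ge d$ (Theorem~\ref{thm:main}). This includes every horizon at which the earlier bounds improve on the trivial one.
\item We give an algorithm whose realized regret is $O(\cC_T+(G^2/\mu)\log(1/\delta))$ with probability $1-\delta$, for all $d$ and $T$ (Theorem~\ref{thm:upper}). It uses the standard two-point estimator and Euclidean projections, and it does not need to know $T$.
\item We prove lower bounds in terms of packing numbers and local Gaussian widths (Theorem~\ref{thm:lower}). The packing bound holds in all dimensions, and gives tight rates for natural domains even when $d\gg T$ (Corollary~\ref{cor:examples}).
\end{enumerate}

\paragraph{Proof overview.}
Gradient descent pays for the squared norm of the gradient estimator, which is of order $d$. We instead follow a Gaussian-perturbed leader, and pay for the Laplacian of its potential. A geometric inequality bounds this Laplacian by the growth of $\log W$ under dilation, so the payments telescope to $\cC_T$. Applying the same analysis to the estimator's noise handles all comparators at once, without a cover.

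For the lower bound, $\log W$ is at most a packing entropy plus a local Gaussian width, and we build one adversary for each term. The difficulty is that the learner may aim its queries at whichever direction it finds most informative, while the adversary has a bounded amount of noise to spread over all directions. The first adversary hides the comparator among decoys drawn from the learner's current posterior. The second uses a matrix barrier to move noise into the directions that have been queried most.

\paragraph{Related work.}
Logarithmic regret under full information is due to \citet{hak}, with matching lower bounds by \citet{abrt}. Spherical gradient estimators for bandit OCO come from \citet{fkm} and \citet{adx}. For convex losses on the ball, \citet{duchi} and \citet{shamir} established the two-point rate $\sqrt{dT}$. Non-Euclidean geometries are treated in those papers and by \citet{akhavan} and \citet{janz}. For instance, \citet{akhavan} obtain $O(\sqrt{T\log d})$ on the simplex. From \citet{shamir} we take the use of spherical concentration, and from \citet{ye} the absorption of martingale noise into curvature.

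The link between $W$ and Gaussian processes is due to \citet{vitale}. \citet{mourtada} showed that $\log W$ is the minimax regret of Gaussian universal coding, and characterized it by covering numbers and local widths. We use the easy half of that characterization. \citet{pathak} relate metric projections to intrinsic volumes, and Lemma~\ref{lem:df} is in a similar spirit. To our knowledge, $W$ has not been connected to bandit feedback before.

Several other tools are borrowed. The perturbed leader and its analysis by Gaussian smoothing follow \citet{kv} and \citet{alst}. Running an auxiliary sequence on the noise is a device of \citet{njls}. The matrix barrier is that of \citet{bss}, here placed in the adversary's hands. Superadditivity of information is used as in direct-sum arguments \citep{bjks}, and integration by parts against the prior as in the van Trees inequality and the score attack of \citet{cwz}.

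\section{Notation and Preliminaries}

\subsection{Notation}
The norm $\norm\cdot$ is Euclidean, $\cB$ is its unit ball, and $\Pi_\cA$ is the projection onto a closed convex set $\cA$. The domain $\cK$ is compact and convex with diameter $D$, and is translated so that $r\cB\subseteq\cK$ for some $r>0$. The letters $Z,Z',\dots$ denote independent standard Gaussian vectors, and $w(\cA)=\EB\max_{x\in\cA}\ip Zx$. We write $H(\varepsilon)$ for the logarithm of the largest size of a subset of $\cK$ with pairwise distances at least $\varepsilon$. The constants $c,C>0$ are absolute and may change between lines. The symbol $\asymp$ means equality up to such constants.

\begin{assumption}[Losses]\label{ass:loss}
Each $\ell_t:\cK\to\RB$ is $G$-Lipschitz, and $\ell_t-\frac\mu2\norm\cdot^2$ is convex. The parameters satisfy $0<\mu D\le G/2$.
\end{assumption}

The existence of one such loss already forces $\mu D\le2G$, so for upper bounds the last condition can be arranged by replacing $G$ with $4G$. Lower bounds need some slack: on a ball with $\mu D=2G$, the loss is unique up to an additive constant.

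\begin{assumption}[Non-anticipating adversary]\label{ass:adv}
The adversary may randomize, and chooses $\ell_t$ knowing the queries and values of earlier rounds. The learner chooses $y_t^\pm$ from its past observations and its private randomness.
\end{assumption}

Both assumptions are in force throughout. The minimax values are
\[
\Rps=\inf_{\rm learner}\ \sup_{\rm adversary}\ \max_{x\in\cK}\EB[A_T-L_T(x)],
\qquad
\Rre=\inf_{\rm learner}\ \sup_{\rm adversary}\EB R_T .
\]
Clearly $\Rps\le\Rre$, and $|A_T-L_T(x)|\le GDT$ always holds.

\subsection{Preliminaries}

For a nonempty compact set $\cA\subset\RB^d$, define
\begin{equation}\label{eq:W}
W(\cA)=\EB\exp\max_{x\in\cA}\Big(\ip Zx-\tfrac12\norm x^2\Big)
=(2\pi)^{-d/2}\int_{\RB^d}e^{-\dist(y,\cA)^2/2}\,dy .
\end{equation}
For convex $\cA$, this equals $\sum_{j=0}^d(2\pi)^{-j/2}V_j(\cA)$ \citep{hadwiger,vitale}, and McMullen's inequality states that $\log W(\cA)\le w(\cA)$ \citep{mcmullen}. Put $\omega(\lambda)=\log W(\lambda\cK)$, so that $\cC_T=(G^2/\mu)\,\omega(\mu\sqrt T/G)$. The following properties are known or elementary; see \citet{mourtada}.

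\begin{lemma}\label{lem:wills}
\begin{enumerate}
\item[(i)] The function $\omega$ is concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$.
\item[(ii)] $\lambda w(\cK)-\lambda^2D^2/2\le\omega(\lambda)\le\lambda w(\cK)$.
\item[(iii)] $\cC_T\ge cGD\log(eT)$.
\item[(iv)] For every $\varepsilon>0$ there is $x_0\in\cK$ with $\omega(\lambda)\le H(\varepsilon)+\lambda\,w\big(\cK\cap(x_0+\varepsilon\cB)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the integral in \eqref{eq:W}, $W$ is translation invariant, monotone under inclusion, and subadditive under unions. The map $(y,\lambda)\mapsto\dist(y,\lambda\cK)$ is convex, and marginals of log-concave functions are log-concave \citep{prekopa}. This gives (i). Part (ii) follows from the inequalities of Jensen and McMullen.

Since $\cK$ contains a segment of length $D$, we have $\omega(\lambda)\ge\log(1+\lambda D/\sqrt{2\pi})$. Using $\log(1+sy)\ge s\log(1+y)$ with $s=\mu D/G\le1$ gives $\cC_T\ge GD\log(1+\sqrt{T/2\pi})$, hence (iii). For (iv), cover $\cK$ by the $\varepsilon$-balls around a largest $\varepsilon$-separated set, and apply subadditivity and McMullen's inequality.
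\end{proof}

Our learner queries $y_t^\pm=x_t\pm\alpha_tu_t$, with $u_t$ uniform on the unit sphere, and forms the usual estimator
\begin{equation}\label{eq:g}
g_t=\phi_t\sqrt d\,u_t,\qquad
\phi_t=\sqrt d\;\frac{\ell_t(x_t+\alpha_tu_t)-\ell_t(x_t-\alpha_tu_t)}{2\alpha_t}.
\end{equation}
Let $\cF_{t-1}$ contain everything determined before $u_t$ is drawn, including $x_t$ and $\ell_t$. As in \citet{ye}, the upper bound even allows the adversary to see $x_t$. Put $\bar g_t=\EB[g_t\mid\cF_{t-1}]$.

\begin{lemma}\label{lem:est}
Suppose $x_t+\alpha_t\cB\subset\operatorname{int}\cK$. Then $\norm{\bar g_t}\le G$, and $\Pr(|\phi_t|\ge sG\mid\cF_{t-1})\le2e^{-c_1s^2}$ for all $s\ge0$. Moreover, for every $x\in\cK$,
\begin{equation}\label{eq:lin}
\frac{\ell_t(y_t^+)+\ell_t(y_t^-)}2-\ell_t(x)\le\ip{\bar g_t}{x_t-x}-\frac\mu2\norm{x_t-x}^2+2G\alpha_t .
\end{equation}
\end{lemma}
\begin{proof}
Condition on $\cF_{t-1}$. As a function of $u_t$, $\phi_t$ is odd and $\sqrt d\,G$-Lipschitz, so Lemma~\ref{lem:conc}(i) gives the tail bound. Let $y$ be uniform on $x_t+\alpha_t\cB$. The divergence theorem gives $\bar g_t=\EB\nabla\ell_t(y)$ \citep{fkm}, so $\norm{\bar g_t}\le G$. Average the inequality
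\[
\ell_t(y)-\ell_t(x)\le\ip{\nabla\ell_t(y)}{y-x}-\tfrac\mu2\norm{y-x}^2
\]
over $y$. Then use $\EB\norm{y-x}^2\ge\norm{x_t-x}^2$ and $\ell_t(y_t^\pm)\le\ell_t(x_t)+G\alpha_t\le\EB\ell_t(y)+G\alpha_t$.
\end{proof}

Algorithm~\ref{alg} feeds this estimator to a perturbed leader. Its queries are feasible, because $x_t+\alpha_t\cB\subseteq(1-\frac1t)\cK+\frac1t\cdot\frac r2\cB\subset\operatorname{int}\cK$.

\begin{algorithm}[ht]
\caption{Averaged perturbed leader with two queries per round}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $G$, $\mu$, $r$, and the Gaussian width $w(\cK)$.
\STATE Set $\nu=\mu/2$, $t_0=(\mu\,w(\cK)/G)^2$, $n_t=t+t_0$, and $\Theta_0=0$.
\FOR{$t=1,2,\dots$}
\STATE Draw fresh standard Gaussian vectors $Z_1,\dots,Z_{t^2}$ and set
\[
x_t=\Big(1-\frac1t\Big)\frac1{t^2}\sum_{i=1}^{t^2}\Pi_\cK\Big(\frac{\Theta_{t-1}+G\sqrt{n_t}\,Z_i}{\nu n_t}\Big).
\]
\STATE Draw $u_t$, query $x_t\pm\alpha_tu_t$ with $\alpha_t=r/(2t)$, and form $g_t$ by Eq.~\eqref{eq:g}.
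\STATE Update $\Theta_t=\Theta_{t-1}+\nu x_t-g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Theorem~\ref{thm:main} is the characterization. It follows from the upper bound in Theorem~\ref{thm:upper} and the two lower bounds in Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every convex body $\cK\subset\RB^d$, all $G,\mu$ with $0<\mu D\le G/2$, and every $T\ge d$,
\[
c\,\cC_T\le\Rps\le\Rre\le C\,\cC_T .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $d,T\ge1$ and every adversary, Algorithm~\ref{alg} satisfies $\EB R_T\le C\,\cC_T$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_T\le C\Big(\cC_T+\frac{G^2}\mu\log\frac1\delta\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For all $d,T\ge1$,
\[
\Rps\ge c\min\Big\{\frac{G^2}\mu H(\varepsilon),\ G\varepsilon\sqrt{TH(\varepsilon)},\ G\varepsilon T\Big\}.
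\]
\item[(b)] If $T\ge d$, $x_0\in\cK$ and $\cA=\cK\cap(x_0+\varepsilon\cB)$, then $\Rps\ge cG\sqrt T\,w(\cA)-\mu T\varepsilon^2/2$.
\end{enumerate}
\end{theorem}

The lower bound also applies to the third kind of guarantee. A fixed-comparator bound $b\ge0$ that holds with probability $1-\delta$ gives pseudo-regret at most $b+\delta GDT$. For $T\ge d$ and $\delta\le c/T$, Theorem~\ref{thm:main} and Lemma~\ref{lem:wills}(iii) therefore force $b\ge c\,\cC_T$.

The table compares the bounds, treating $G,\mu,D,r$ as constants. By monotonicity of $W$ and the computation for balls below, $\cC_T=O\big(d\log(1+\sqrt{T/d})\big)$ on every domain.

\begin{center}\small
\begin{tabular}{llll}
\hline
Result & Comparator & Guarantee & Order\\
\hline
\citet{adx} & fixed & expectation & $d^2\log T$\\
\citet{yu} & fixed & expectation & $d\log T$\\
\citet{ye} & fixed & high probability & $d\log T+d\log(1/\delta)$\\
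\citet{ye} & realized & high probability & $d^2\log T+d\log(1/\delta)$\\
Theorem~\ref{thm:upper} & realized & high probability & $\cC_T+\log(1/\delta)$\\
Theorem~\ref{thm:main} ($T\ge d$) & fixed & lower bound in expectation & $\cC_T$\\
\hline
\end{tabular}
\end{center}

\begin{corollary}[Rates on specific domains]\label{cor:examples}
Both $\Rps$ and $\Rre$ have the following orders. In (c) and (d), we take $G=1$ and $\mu=1/4$.
\begin{enumerate}
\item[(a)] A Euclidean ball, $T\ge d$: \ $\frac{dG^2}\mu\log\big(1+\frac{\mu D}G\sqrt{T/d}\big)$.
\item[(b)] A box with sides $s_1,\dots,s_d$, $T\ge d$: \ $\frac{G^2}\mu\sum_i\log\big(1+\frac{\mu s_i}G\sqrt T\big)$.
\item[(c)] The unit $\ell_1$ ball, $d\ge2$ and $T\le d$: \ $\min\{T,\sqrt{T\log d}\}$.
\item[(d)] The set $\{0\le x_1\le\dots\le x_d\le d^{-1/2}\}$, $T\le d^3$: \ $T^{1/3}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $\mathrm v_i$ be the volume of the unit ball in $\RB^i$. Then $V_j(\cB)=\binom dj\mathrm v_d/\mathrm v_{d-j}$ and $\mathrm v_i/\mathrm v_{i-1}\asymp i^{-1/2}$. Hence $V_j(\cB)$ lies between $\binom dj(c/\sqrt d)^j$ and $\binom dj(C/\sqrt d)^j$. Apply the binomial theorem and Theorem~\ref{thm:main}.

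(b) The integral in \eqref{eq:W} factorizes, giving $W(\lambda\cK)=\prod_i(1+\lambda s_i/\sqrt{2\pi})$.

(c) For the upper bound, use $R_T\le2T$ and $\cC_T\le\sqrt T\,w(\cK)\le\sqrt{2T\log(2d)}$. For the lower bound, let $s=\lceil\sqrt{T/\log d}\,\rceil$ and take $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Place one entry $\pm1/s$ in each block. Lemma~\ref{lem:ent}(ii) gives $H((2s)^{-1/2})\ge cs\log d$. Now apply Theorem~\ref{thm:lower}(a).

(d) The set embeds isometrically in the class of monotone functions $[0,1]\to[0,1]$ with the $L_2$ metric. So $H(\varepsilon)\le C/\varepsilon$ \citep[Theorem 2.7.5]{vdvw}. Lemmas~\ref{lem:wills}(iv) and~\ref{lem:ent}(i) give $\cC_T\le C(1/\varepsilon+\sqrt{T\varepsilon})$, and we take $\varepsilon=T^{-1/3}$. For the lower bound, split the coordinates into $s=\lceil T^{1/3}\rceil$ consecutive blocks of size at least $d/(2s)$. Give block $i$ the value $(i-1)/(s\sqrt d)$ or $i/(s\sqrt d)$. Lemma~\ref{lem:ent}(ii) gives $H(1/(3s))\ge cs$, and Theorem~\ref{thm:lower}(a) applies.
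\end{proof}

\subsection{Detailed Proofs: The Upper Bound}

We start with the geometric inequality. Define the largest number of degrees of freedom of the projection onto $\lambda\cK$,
\[
\df(\lambda)=\sup_{y\in\RB^d}\EB\ip Z{\Pi_{\lambda\cK}(y+Z)} .
\]
Clearly $\df(\lambda)\le\lambda w(\cK)$.

\begin{lemma}\label{lem:df}
For every $\lambda>0$, $\df(\lambda)\le4\big(\omega(3\lambda)-\omega(\lambda)\big)$.
\end{lemma}
\begin{proof}
Fix $y$ and let $m=\EB\,\Pi_{\lambda\cK}(y+Z)$. Put $\cA=\lambda\cK-m$, $X(z)=\Pi_{\lambda\cK}(y+z)-m$, and $k=\EB\ip Z{X(Z)}$. Then $0\in\cA$, $X(z)\in\cA$, and $\EB X(Z)=0$. Projections satisfy $\norm{X(z)-X(z')}^2\le\ip{z-z'}{X(z)-X(z')}$. Evaluating this at $Z,Z'$ and taking expectations gives
\begin{equation}\label{eq:var}
\EB\norm{X(Z)}^2\le k .
\end{equation}

Write $f(z,x)=\ip zx-\frac12\norm x^2$, and let $U=\Pi_\cA(Z)$, which maximizes $f(Z,\cdot)$ over $\cA$. Since $2(Z+Z')$ has the law of $\sqrt8\,Z$,
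\[
W(\sqrt8\,\cA)=\EB\max_{x\in2\cA}e^{f(Z,x)+f(Z',x)}=\EB\max_{x\in2\cA}e^{f(Z,x)+f(Z',x-U)} .
\]
To see the second equality, note that $f(z',x)=f(z',U)+f(z'-U,x-U)$. Given $Z$, the factor $e^{f(z',U)}$ is the density of $N(U,I_d)$ with respect to $N(0,I_d)$, so we may shift $z'$ by $U$.

Now choose $x=U+X(Z')/2\in2\cA$. Given $Z$, the mean of the exponent is
\[
f(Z,U)+\frac k2-\frac14\EB\norm{X(Z')}^2\stackrel{\eqref{eq:var}}\ge f(Z,U)+\frac k4 .
\]
Jensen's inequality in $Z'$ yields $W(\sqrt8\,\cA)\ge e^{k/4}W(\cA)$. The claim follows from translation invariance and $\sqrt8\le3$.
\end{proof}

For $t\ge0$, define the potential
\[
F_t(\Theta)=\EB\max_{x\in\cK}\Big(\ip{\Theta+G\sqrt{n_t}Z}x-\frac{\nu n_t}2\norm x^2\Big).
\]
It is smooth and convex. The maximizer is $X=\Pi_\cK((\Theta+G\sqrt{n_t}Z)/(\nu n_t))$, and $\nabla F_t(\Theta)=\EB X\in\cK$. Let $\lambda_t=\nu\sqrt{n_t}/G$, so that $\lambda_tX=\Pi_{\lambda_t\cK}(\Theta/(G\sqrt{n_t})+Z)$. Gaussian integration by parts gives, for every $\Theta$,
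\begin{equation}\label{eq:kappa}
\tr\nabla^2F_t(\Theta)=\frac{\EB\ip ZX}{G\sqrt{n_t}}\le\kappa_t:=\frac{\df(\lambda_t)}{\nu n_t}\le\frac{w(\cK)}{G\sqrt{t_0}}=\frac1\mu .
\end{equation}

\begin{lemma}\label{lem:sum}
We have $\frac{G^2}\mu\min\{T,t_0\}\le\frac87\cC_T$. If $T\ge t_0$, then also $G^2\sum_{t=1}^T\kappa_t\le32\,\cC_T$.
\end{lemma}
\begin{proof}
Let $s=\min\{T,t_0\}$. Lemma~\ref{lem:wills} and $\mu D\le G/2$ give
\[
\omega(\mu\sqrt T/G)\ge\omega(\mu\sqrt s/G)\ge\sqrt{st_0}-s/8\ge7s/8 .
\]
For the second claim, concavity of $\omega$ and $\lambda_t/(\lambda_t-\lambda_{t-1})\le2n_t$ give
\[
\omega(3\lambda_t)-\omega(\lambda_t)\le2\lambda_t\,\frac{\omega(\lambda_t)-\omega(\lambda_{t-1})}{\lambda_t-\lambda_{t-1}}\le4n_t\big(\omega(\lambda_t)-\omega(\lambda_{t-1})\big).
\]
By Lemma~\ref{lem:df}, $\sum_t\kappa_t\le16\,\omega(\lambda_T)/\nu$. Finally, $\lambda_T\le\mu\sqrt T/G$ when $T\ge t_0$.
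\end{proof}

The next inequality is deterministic. We will apply it once to the estimator and once to its noise.

\begin{lemma}\label{lem:path}
Let $T\ge t_0$, and let $x_t\in\cK$ and $h_t\in\RB^d$ be arbitrary. Define
\begin{gather*}
q_t(x)=\ip{h_t}{x_t-x}-\frac\nu2\norm{x_t-x}^2,\qquad
\Theta_t=\sum_{s\le t}(\nu x_s-h_s),\qquad z_t=\nabla F_t(\Theta_{t-1}),\\
\Gamma_t(p)=F_t(\Theta_{t-1}+p)-F_t(\Theta_{t-1})-\ip p{z_t}.
\end{gather*}
Then
\[
\max_{x\in\cK}\sum_{t=1}^Tq_t(x)\le\sum_{t=1}^Tq_t(z_t)+\sum_{t=1}^T\Gamma_t(\nu x_t-h_t)+34\,\cC_T .
\]
\end{lemma}
\begin{proof}
Put $p_t=\nu x_t-h_t$. Up to a term independent of $x$, $q_t(x)$ equals $\ip{p_t}x-\frac\nu2\norm x^2$. Let $X$ be the maximizer in $F_t(\Theta_{t-1})$. Using it as a candidate in $F_{t-1}(\Theta_{t-1})$, we get
\[
F_t(\Theta_{t-1})-F_{t-1}(\Theta_{t-1})\le G(\sqrt{n_t}-\sqrt{n_{t-1}})\,\EB\ip ZX-\frac\nu2\EB\norm X^2
\stackrel{\eqref{eq:kappa}}\le G^2\kappa_t-\frac\nu2\norm{z_t}^2 .
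\]
Hence
\[
F_t(\Theta_t)-F_{t-1}(\Theta_{t-1})\le\ip{p_t}{z_t}-\frac\nu2\norm{z_t}^2+\Gamma_t(p_t)+G^2\kappa_t .
\]
Sum over $t$. At the start, $F_0(0)\le G\sqrt{t_0}\,w(\cK)=G^2t_0/\mu$. At the end, for every $x\in\cK$,
\[
F_T(\Theta_T)\ge\ip{\Theta_T}x-\frac{\nu T}2\norm x^2-\frac{\nu t_0D^2}2,
\qquad\frac{\nu t_0D^2}2\le\frac{G^2t_0}{16\mu}.
\]
By Lemma~\ref{lem:sum}, the remainder is at most $(32+\frac{17}{16}\cdot\frac87)\,\cC_T\le34\,\cC_T$.
\end{proof}

Each $\Gamma_t$ is smooth, convex and nonnegative, and vanishes at $0$. It is $D$-Lipschitz because $\nabla F_t\in\cK$, and its Laplacian is at most $\kappa_t$. The following lemma, proved in Appendix~\ref{app:proofs}, shows that these properties control its exponential moment without any factor of $d$.

\begin{lemma}\label{lem:mgf}
There is an absolute constant $c_0\in(0,1]$ such that the following hold for $\eta=c_0\mu/G^2$, conditionally on $\cF_{t-1}$.
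\begin{enumerate}
\item[(i)] Let $\Gamma\ge0$ be smooth, convex and $D$-Lipschitz, with $\Gamma(0)=0$ and $\tr\nabla^2\Gamma\le\kappa\le1/\mu$. If $\norm p\le2G$, then $\EB e^{\eta\Gamma(p\pm g_t)}\le e^{C\eta G^2\kappa}$.
\item[(ii)] If $\norm y\le D$, then $\EB e^{\eta\ip{g_t-\bar g_t}y}\le e^{\eta\nu\norm y^2/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T<t_0$, Lemma~\ref{lem:sum} gives $R_T\le GDT\le G^2T/(2\mu)\le\cC_T$. So assume $T\ge t_0$.

Apply Lemma~\ref{lem:path} to the algorithm's points $x_t$ twice, first with $h_t=g_t$ and then with $h_t=\bar g_t-g_t$. Primes mark the objects of the second application. Since $2\nu=\mu$, the right side of \eqref{eq:lin} equals $q_t(x)+q_t'(x)+2G\alpha_t$. Also, $2G\sum_t\alpha_t\le C\,\cC_T$ by $r\le D$ and Lemma~\ref{lem:wills}(iii). Therefore $R_T\le C\,\cC_T+U_1+\dots+U_5$, where
\begin{align*}
U_1&=\sum_t\Gamma_t(\nu x_t-g_t),&
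U_2&=\sum_t\Big(\ip{g_t-\bar g_t}{x_t-z_t}-\frac\nu2\norm{x_t-z_t}^2\Big),\\
U_3&=\sum_t\Gamma'_t(\nu x_t-\bar g_t+g_t),&
U_4&=\sum_t\Big(\ip{\bar g_t-g_t}{x_t-z'_t}-\frac\nu2\norm{x_t-z'_t}^2\Big),\\
U_5&=G\sum_t\norm{x_t-z_t}.
\end{align*}

We claim that $\EB e^{\eta U_i}\le e^{C\eta\cC_T}$ for each $i$. The objects $\Gamma_t,\Gamma_t',z_t,z_t',x_t,\bar g_t$ are $\cF_{t-1}$-measurable, and $\norm{\nu x_t}+\norm{\bar g_t}\le2G$. For $i\le4$, the claim thus follows by iterating Lemma~\ref{lem:mgf} and using Lemma~\ref{lem:sum}.

For $U_5$, condition on the history before the Gaussian vectors of round $t$ are drawn. The $t^2$ projections are then independent with mean $z_t$. So $\norm{x_t-z_t}$ has conditional mean at most $2D/t$, and it never exceeds $D$. Since $\eta GD\le1$ and $e^s\le1+2s$ on $[0,1]$, we get $\EB e^{\eta U_5}\le e^{4\eta GD\log(eT)}$. Lemma~\ref{lem:wills}(iii) gives the claim.

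By H\"older's inequality, $\EB e^{\eta R_T/5}\le e^{C\eta\cC_T}$. The inequalities of Jensen and Markov give the two statements.
\end{proof}

\subsection{Detailed Proofs: The Lower Bounds}

We first reduce the feedback to one number per round.

\begin{lemma}\label{lem:diff}
Consider an adversary that draws $X\in\cK$ before the game and uses uniformly bounded losses. Suppose it forces $\EB[A_T-L_T(X)]\ge b$ on every learner that sees only the differences $\ell_t(y_t^+)-\ell_t(y_t^-)$. Then $\Rps\ge b$.
\end{lemma}
\begin{proof}
Add an independent $N(0,s^2)$ constant to each loss. This leaves the regret unchanged. The feedback is equivalent to the difference together with the shifted value at $y_t^-$. Given the past and the unshifted loss, that value is within total variation $O(1/s)$ of an $N(0,s^2)$ variable, which the learner could draw itself. Regret is bounded, so every learner has $\EB[A_T-L_T(X)]\ge b-O(1/s)$. Conditioning the adversary on a suitable value of $X$ gives the same bound for a fixed comparator. Let $s\to\infty$.
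\end{proof}

From now on the learner sees only differences. We represent its randomness by a private seed and write $v_t=y_t^+-y_t^-$. Each loss below is a function known to the learner plus a multiple of a linear function $\ip{a_t}\cdot$. The feedback therefore amounts to $\ip{v_t}{a_t}$.

\paragraph{Hiding the comparator among decoys.}
Let $p$ be a distribution on a finite set $S\subset\RB^d$, with mean $m$. For independent $X_1,X_2,\dots\sim p$, put
\[
V(p)=\EB\norm{X_1-m}^2,\qquad\chi_n(p)=\EB\Big\|\frac1n\sum_{i=1}^n(X_i-m)\Big\| .
\]
The next lemma builds a bounded vector that is correlated with $X_1$, although no linear measurement of it reveals much about $X_1$.

\begin{lemma}\label{lem:decoy}
Given $X\sim p$ and an integer $n\ge1$, one can draw a vector $a$ such that $\norm a\le3$, $\EB a=0$, $\EB\ip aX=\chi_n(p)$, and
\[
I(X;\ip va)\le1/n\qquad\text{for every }v\in\RB^d .
\]
\end{lemma}
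\begin{proof}
Set $X_1=X$ and draw independent decoys $X_2,\dots,X_n\sim p$. Let $Y=\sum_i(X_i-m)$ and $\hat Y=Y/\norm Y$, with $\hat Y=0$ if $Y=0$. Write the covariance of $\hat Y$ as $\Sigma=\sum_j\sigma_j^2e_je_j^\top$ in an orthonormal eigenbasis, and note that $\tr\Sigma\le1$. With independent $\zeta_j$ uniform on $[-1,1]$, set
\[
a=\hat Y-\EB\hat Y+N,\qquad N=\sum_j\sigma_j\zeta_je_j .
\]
Then $\norm a\le3$ and $\EB a=0$. By symmetry among the $X_i$,
\[
\EB\ip aX=\EB\ip{\hat Y}{X_1-m}=\tfrac1n\EB\ip{\hat Y}Y=\chi_n(p).
\]

Let $s^2=v^\top\Sigma v$. If $s=0$, then $\ip va=0$ almost surely. Otherwise $\ip va$ has variance $4s^2/3$, and the entropy power inequality gives $\Ent(\ip vN)\ge\frac12\log(4s^2)$. By symmetry and Lemma~\ref{lem:info},
\[
n\,I(X;\ip va)\le I(X_1,\dots,X_n;\ip va)=\Ent(\ip va)-\Ent(\ip vN)\le\tfrac12\log\frac{2\pi e}3<1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chi}
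The quantity $\chi_n(p)$ is nonincreasing in $n$. Moreover:
\begin{enumerate}
\item[(i)] If $\operatorname{diam}S\le\beta$, $V=V(p)>0$ and $n=\lceil\beta^2/V\rceil$, then $\chi_n(p)\ge V/(3\beta)$.
\item[(ii)] If $S$ is $\varepsilon$-separated, then $\chi_n(p)\ge\varepsilon\,(1-\max_xp(x))/(4\sqrt n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A mean of $n+1$ vectors is the average of its leave-one-out means, which gives monotonicity. We use H\"older's inequality in the form $\EB\norm Y\ge(\EB\norm Y^2)^{3/2}/(\EB\norm Y^4)^{1/2}$.

For (i), let $Y=\sum_i(X_i-m)$. Then $\EB\norm Y^2=nV$ and $\EB\norm Y^4\le n\beta^2V+3n^2V^2\le4n^2V^2$. So $\chi_n(p)\ge\frac12\sqrt{V/n}$. Since $V\le\beta^2$, we have $n\le2\beta^2/V$, and (i) follows.

For (ii), symmetrize with independent copies $X_i'$ and random signs $s_i$, and apply the same inequality to the signs alone:
\[
2n\chi_n(p)\ge\EB\Big\|\sum_is_i(X_i-X_i')\Big\|\ge\frac1{\sqrt3}\EB\Big(\sum_i\norm{X_i-X_i'}^2\Big)^{1/2}\ge\sqrt{\frac n3}\;\EB\norm{X_1-X_1'} .
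\]
Finally, $\Pr(X_1\ne X_1')\ge1-\max_xp(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Write $H=H(\varepsilon)$. We may assume $H\ge\log2$, since otherwise $H=0$ and the claim is trivial. Scaling a largest packing gives an $(\varepsilon/9)$-separated set $S\subset\cK/9\subset\cK$ with $\log|S|=H$. Its diameter is at most $D/9\le\beta:=G/(18\mu)$. Put $n=\lceil5T/H\rceil$.

The adversary draws $X$ uniformly from $S$. Let $\cH_t$ consist of the learner's seed and its first $t$ observations. Let $p_t$ be the law of $X$ given $\cH_{t-1}$, with mean $m_t$, and put $V_t=V(p_t)$. By Bayes' rule, $p_t$ is a function of the past queries and observations, so the adversary can compute it without the seed. It draws $a_t$ by Lemma~\ref{lem:decoy}, using $p_t$ and
\[
k_t=\min\{n,\lceil\beta^2/V_t\rceil\}
\]
samples, with $k_t=n$ if $V_t=0$. It then plays
\[
\ell_t(x)=\frac\mu2\norm{x-m_t}^2-\frac G6\ip{a_t}x .
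\]
The Lipschitz constant is at most $\mu D+G/2\le G$.

Given $\cH_{t-1}$, the queries are fixed and $a_t$ is centered. So the conditional expected regret against $X$ in round $t$ is at least $\frac G6\chi_{k_t}(p_t)-\frac\mu2V_t$. Lemma~\ref{lem:chi} gives $\chi_{k_t}(p_t)\ge V_t/(3\beta)=6\mu V_t/G$ and $\chi_{k_t}(p_t)\ge\chi_n(p_t)$. Hence
\begin{equation}\label{eq:two}
\EB[A_T-L_T(X)]\ge\frac G{12}\sum_t\EB\chi_{k_t}(p_t)
\ge\max\Big\{\frac\mu2\sum_t\EB V_t,\ \frac G{12}\sum_t\EB\chi_n(p_t)\Big\}.
\end{equation}
On the other hand, the chain rule and Lemma~\ref{lem:decoy} give
\[
I(X;\cH_T)\le\sum_t\EB\frac1{k_t}\le\frac H5+\frac1{\beta^2}\sum_t\EB V_t .
\]

If $\sum_t\EB V_t\ge\beta^2H/5$, then \eqref{eq:two} is at least $\mu\beta^2H/10=cG^2H/\mu$. Otherwise $I(X;\cH_T)\le2H/5$, and Lemma~\ref{lem:info}(iii) gives $\EB[1-\max_xp_t(x)]\ge1/10$ for every $t$. By Lemma~\ref{lem:chi}(ii), \eqref{eq:two} is then at least $cG\varepsilon T/\sqrt n\ge cG\varepsilon\min\{T,\sqrt{TH}\}$. Lemma~\ref{lem:diff} completes the proof.
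\end{proof}

\paragraph{Moving the noise with a barrier.}
Gaussian width collects contributions from many scales at once, so a bound on total information is too coarse for part (b). We limit the learner's information in every direction separately. The tool is a form of the barrier step of \citet{bss}.

\begin{lemma}\label{lem:bss}
Let $Q\succ0$ satisfy $\tr Q^{-1}\le1$. Put $R=(Q+I_d)^{-1}$ and $\Sigma(Q)=R+R^2/\tr R^2$. Then $\tr\Sigma(Q)\le2$. If $b=0$ or $b^\top\Sigma(Q)b=1$, then $Q'=Q+I_d-bb^\top$ satisfies $Q'\succ0$ and $\tr Q'^{-1}\le1$.
\end{lemma}
\begin{proof}
The first claim and the case $b=0$ follow from $\tr R\le1$. Otherwise $1-b^\top Rb=b^\top R^2b/\tr R^2>0$, so $Q'\succ0$. By the Sherman--Morrison formula,
\[
\tr Q'^{-1}=\tr R+\frac{b^\top R^2b}{1-b^\top Rb}=\tr R+\tr R^2\le\tr Q^{-1},
\]
because $(s+1)^{-1}+(s+1)^{-2}\le s^{-1}$ for $s>0$.
\end{proof}

Move the origin to $x_0$, so that $0\in\cA\subseteq\varepsilon\cB$. Let $\varrho=\max_{x\in\cA}\norm x$. Comparing $\cA$ with a segment shows that $\varrho\le\sqrt{2\pi}\,w(\cA)$. We first describe an \emph{ideal game} in which the vectors $a_t$ are unbounded.

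The adversary draws $\theta\sim N(0,\tau^2I_d)$, where $\tau=c_2/\sqrt T$ and $c_2\le1$ is fixed later. It picks $X\in\arg\max_{x\in\cA}\ip\theta x$ and sets $Q_0=dI_d$. In round $t$ it diagonalizes $\Sigma_t=\Sigma(Q_{t-1})=\sum_j\sigma_j^2e_je_j^\top$, and calls an index \emph{large} if $\sigma_j^2>T^{-1/3}$. It then draws
\[
a_t=\theta+\sum_j\sigma_j\zeta_je_j .
\]
The $\zeta_j$ are fresh and independent. For large $j$ they have density $f_0(z)\propto(1-z^2)_+^4$, and otherwise they are standard Gaussian.

After the query, write $v_t$ as the sum of its component in the span of the large eigenvectors and the orthogonal component. Rescale these to vectors $b_t$ and $b_t'$ with $b_t^\top\Sigma_tb_t=b_t'^\top\Sigma_tb_t'=1$, leaving a zero component equal to zero. The adversary updates
\[
Q_t=Q_{t-1}+I_d-\tfrac12\big(b_tb_t^\top+b_t'b_t'^\top\big).
\]
Lemma~\ref{lem:bss} and convexity of $Q\mapsto\tr Q^{-1}$ show that $Q_t\succ0$ and $\tr Q_t^{-1}\le1$ for all $t$. The matrix $\Sigma_t$ depends only on earlier queries, and $\norm{b_t}^2\le T^{1/3}$ by the definition of a large index.

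The positivity of $Q_T$ says that the learner's accumulated Fisher information about $\theta$ is at most of order $(d+T)I_d$. Appendix~\ref{app:proofs} turns this into the following bound.

\begin{lemma}\label{lem:score}
Let $T\ge d$ and $t\le T$. In the ideal game, let $z_t\in\cA$ be any function of the learner's seed and its first $t-1$ observations. Then $\EB\ip\theta{z_t}\le C_2\,\tau^2\sqrt T\,w(\cA)$, where the absolute constant $C_2$ does not depend on $c_2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\Lambda$ be an absolute constant chosen below. Put $\tilde a_t=a_t$ if $\max_{s\le t}\norm{a_s}\le\Lambda$, and $\tilde a_t=0$ otherwise. The actual adversary plays
\[
\ell_t(x)=\frac\mu2\norm x^2+\frac G4\dist(x,\cA)-\frac G{4\Lambda}\ip{\tilde a_t}x ,
\]
which satisfies Assumption~\ref{ass:loss}. Every $x\in\cK$ obeys $\ell_t(x)\ge-\frac G{4\Lambda}\ip{\tilde a_t}{\Pi_\cA x}$. With $z_t=\frac12(\Pi_\cA y_t^++\Pi_\cA y_t^-)$, this gives
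\begin{equation}\label{eq:reduce}
A_T-L_T(X)\ge\frac G{4\Lambda}\sum_t\ip{\tilde a_t}{X-z_t}-\frac{\mu T\varepsilon^2}2 .
\end{equation}
In the ideal game, give the learner the same losses with $a_t$ in place of $\tilde a_t$. The two games agree until the first round with $\norm{a_t}>\Lambda$, and from that round on $\tilde a_t=0$. So the sum in \eqref{eq:reduce} may be evaluated in the ideal game.

The noise in $a_t$ is centered given $\theta$ and the past, and $\EB\ip\theta X=\tau w(\cA)$. Fix $c_2=\min\{1,1/(2C_2)\}$. Lemma~\ref{lem:score} yields
\begin{equation}\label{eq:ideal}
\EB\sum_t\ip{a_t}{X-z_t}\ge T\tau\,w(\cA)\,(1-C_2\tau\sqrt T)\ge\frac{c_2}2\sqrt T\,w(\cA).
\end{equation}

It remains to bound the effect of truncation. The large part of the noise has norm at most $\sqrt2$. The Gaussian part has expected norm at most $\sqrt2$ and covariance at most $T^{-1/3}I_d$. Since $d\le T$, the vector $\theta$ has expected norm at most $1$ and the same covariance bound. Let $\Lambda=4+2s$ and $E=\{\max_t\norm{a_t}>\Lambda\}$. Lemma~\ref{lem:conc}(ii) gives
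\[
T\Pr(E)\le T(T+1)\exp(-s^2T^{1/3}/2),
\]
which tends to $0$ as $s\to\infty$, uniformly in $T\ge1$. Since $\EB\norm{a_t}^2\le3$, the Cauchy--Schwarz inequality shows that replacing $a_t$ by $\tilde a_t$ changes the left side of \eqref{eq:ideal} by at most $2\varrho T\sqrt{3\Pr(E)}$. For a large absolute $s$, this is at most $\frac{c_2}4\sqrt T\,w(\cA)$. Combine with \eqref{eq:reduce} and Lemma~\ref{lem:diff}.
\end{proof}

The two lower bounds together account for the whole Wills functional.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, put $\lambda=\mu\sqrt T/G$ and
\[
\varepsilon_*=\sup\{\varepsilon>0:H(\varepsilon)\ge\lambda^2\varepsilon^2\}\in(0,D].
\]
If $H(\varepsilon)\ge\lambda^2\varepsilon^2$, then all three terms in Theorem~\ref{thm:lower}(a) are at least $\mu T\varepsilon^2$; for the third, use $\mu\varepsilon\le\mu D\le G$. Hence $\mu T\varepsilon_*^2\le C\,\Rps$.

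Now take $\varepsilon=2\varepsilon_*$, so that $H(\varepsilon)<\lambda^2\varepsilon^2$. Let $\cA=\cK\cap(x_0+\varepsilon\cB)$ with $x_0$ from Lemma~\ref{lem:wills}(iv). That lemma and Theorem~\ref{thm:lower}(b) give
\[
\cC_T\le\mu T\varepsilon^2+G\sqrt T\,w(\cA)\le\mu T\varepsilon^2+C\big(\Rps+\mu T\varepsilon^2\big)\le C\,\Rps .\qedhere
\]
\end{proof}

\section{Conclusion}

For $T\ge d$, the minimax regret of strongly convex OCO with two-point feedback is of order $(G^2/\mu)\log W(\mu\sqrt T\cK/G)$ on every convex body. Competing with the realized hindsight minimizer costs only a constant factor more than pseudo-regret, and high confidence adds a term that does not depend on the dimension. Up to constants and the factor $G^2/\mu$, the rate is the Gaussian coding regret of the rescaled domain.

Three questions remain. For $T<d$, our bounds match in examples such as Corollary~\ref{cor:examples}(c) and (d), but the formula cannot hold in general, since $\cC_T$ may greatly exceed $GDT$. Both lower bounds use adaptivity, and we do not know whether oblivious adversaries force the same regret on every domain. Finally, we have not proved that the dependence on $\delta$ is optimal.

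\appendix

\section{Useful Lemmas}

\begin{lemma}[Concentration; \citealp{ledoux,vershynin}]\label{lem:conc}
There is an absolute constant $c_1>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $u$ is uniform on the unit sphere of $\RB^d$ and $f$ is $L$-Lipschitz there, then $\Pr(|f(u)-\EB f(u)|\ge s)\le2e^{-c_1ds^2/L^2}$.
\item[(ii)] If $f$ is $L$-Lipschitz on $\RB^d$, then $\EB e^{s(f(Z)-\EB f(Z))}\le e^{s^2L^2/2}$ for all $s\in\RB$.
\item[(iii)] Let $U,U'$ be possibly dependent, with $\Pr(|U|\ge sa)\le2e^{-c_1s^2}$ and $\Pr(|U'|\ge sa')\le2e^{-c_1s^2}$ for all $s\ge0$. Then $\EB e^{\eta(UU'-\EB UU')}\le e^{C(\eta aa')^2}$ whenever $|\eta|aa'\le c$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Information inequalities; \citealp{cover}]\label{lem:info}
Let $\Ent$ denote differential entropy, with natural logarithms.
\begin{enumerate}
\item[(i)] If $X_1,\dots,X_n$ are independent, then $\sum_iI(X_i;Y)\le I(X_1,\dots,X_n;Y)$.
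\item[(ii)] For real variables with densities, $\Ent(Y)\le\frac12\log(2\pi e\operatorname{Var}Y)$. If the $Y_j$ are independent, then $e^{2\Ent(\sum_jY_j)}\ge\sum_je^{2\Ent(Y_j)}$.
\item[(iii)] If $X$ is uniform on $M\ge2$ points and $I(X;Y)\le\frac25\log M$, then every guess of $X$ from $Y$ errs with probability at least $1/10$.
\end{enumerate}
\end{lemma}
Part (iii) follows from Fano's inequality. A smaller error probability would bound the conditional entropy of $X$ by $0.33+0.1\log M$, which is less than $0.6\log M$.

\begin{lemma}[Entropy bounds]\label{lem:ent}
\begin{enumerate}
\item[(i)] (Dudley; see \citealp{vershynin}.) For compact $\cA\subseteq\cK$, $w(\cA)\le C\int_0^{\operatorname{diam}\cA}\sqrt{H(s)}\,ds$.
\item[(ii)] (Gilbert--Varshamov.) Over an alphabet of size $q\ge2$, there are at least $q^{cs}$ words of length $s$ with pairwise Hamming distances at least $s/4$.
\end{enumerate}
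\end{lemma}

\section{Proofs Related to the Estimator and the Score}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
We drop the index $t$.

(i) Let $\Psi=e^{\eta\Gamma}-1$. It is convex and nonnegative and vanishes at $0$, so it is nondecreasing along rays from the origin. Also, $\Psi\le\eta\Gamma e^{\eta\Gamma}$. By convexity,
\[
\Psi(p\pm g)\le\tfrac12\Psi(2p)+\tfrac12\Psi(\pm2g).
\]
It suffices to bound the mean of each term by $C\eta G^2\kappa$. Since $0\preceq\nabla^2\Gamma\preceq\kappa I_d$ and $\nabla\Gamma(0)=0$, we have $\Gamma(2p)\le8G^2\kappa\le8/\eta$. This settles the first term.

For the second term, we begin with a Gaussian argument. For $s>0$, the identity $\frac d{ds}\EB\Gamma(sZ)=s\,\EB\tr\nabla^2\Gamma(sZ)$ gives $\EB\Gamma(sZ)\le\kappa s^2/2$. A nonnegative function with Hessian at most $\kappa I_d$ satisfies $\norm{\nabla\Gamma}^2\le2\kappa\Gamma$, so $\sqrt\Gamma$ is $\sqrt{\kappa/2}$-Lipschitz. Applying Lemma~\ref{lem:conc}(ii) to $\sqrt\Gamma$ and to $\Gamma$, we obtain
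\[
\norm{\Gamma(sZ)}_{L^4}\le C\kappa s^2,\qquad
\norm{e^{\eta\Gamma(sZ)}}_{L^4}\le\exp\Big(\frac{\eta\kappa s^2}2+2\eta^2D^2s^2\Big)\le e^{c_0s^2/G^2}.
\]
The last step uses $\kappa\le1/\mu$, $\mu D\le G/2$ and $c_0\le1$.

Write $Z=\norm Z\,u$, where $\norm Z$ is independent of $u$ and has mean at least $\sqrt d/2$. Jensen's inequality for the convex function $\Psi^2$, followed by H\"older's inequality, gives
\[
\norm{\Psi(\pm s\sqrt d\,u)}_{L^2}\le\norm{\Psi(2sZ)}_{L^2}\le C\eta\kappa s^2e^{4c_0s^2/G^2}.
\]
On the event $(j-1)G\le|\phi|<jG$, we have $\Psi(\pm2g)\le\Psi(2jG\sqrt d\,u)+\Psi(-2jG\sqrt d\,u)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:est},
\[
\EB\Psi(\pm2g)\le C\eta G^2\kappa\sum_{j\ge1}j^2\exp\Big(16c_0j^2-\frac{c_1(j-1)^2}2\Big).
\]
The series is bounded by an absolute constant when $c_0\le c_1/64$.

(ii) We have $\ip gy=\phi\cdot\sqrt d\ip uy$. Lemma~\ref{lem:conc}(iii) applies with $a=G$ and $a'=\norm y$, since $\eta GD\le c_0/2$ is small. It gives the bound $\exp(C\eta^2G^2\norm y^2)=\exp(Cc_0\eta\mu\norm y^2)$. It remains to take $c_0\le1/(4C)$.
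\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Fix the learner's seed. In each round $s$, reveal both $\ip{b_s}{a_s}$ and $\ip{b_s'}{a_s}$. These determine the actual feedback $\ip{v_s}{a_s}$. Terms belonging to a zero vector are omitted throughout. The revealed values are
\[
\ip{b_s}\theta+\xi_s\qquad\text{and}\qquad\ip{b'_s}\theta+\gamma_s .
\]
Given $\theta$ and the past, $\gamma_s$ is standard Gaussian and independent of $\xi_s=\sum_j\beta_j\zeta_j$. Here $\beta_j=\sigma_j\ip{b_s}{e_j}$, so $\sum_j\beta_j^2=1$, and only large indices contribute.

\emph{Step 1: the score.} The density $f_s$ of $\xi_s$ is continuously differentiable with compact support. Put $\rho_s=-f_s'(\xi_s)/f_s(\xi_s)$, and let $\rho(z)=-f_0'(z)/f_0(z)=8z/(1-z^2)$. For a smooth test function $\psi$, integration by parts in each $\zeta_j$ gives $\EB\psi'(\xi_s)=\EB[\psi(\xi_s)\sum_j\beta_j\rho(\zeta_j)]$. Hence
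\[
\rho_s=\EB\Big[\sum_j\beta_j\rho(\zeta_j)\,\Big|\,\xi_s\Big].
\]
The variables $\rho(\zeta_j)$ are independent and centered, and have a finite fourth moment by the choice of $f_0$. So, given $\theta$ and the past, $\EB\rho_s=0$ and $\EB\rho_s^4\le J^2$ for an absolute constant $J\ge1$.

Once the revealed values are fixed, the vectors $b_s,b_s'$ and the densities $f_s$ do not depend on $\theta$. The gradient in $\theta$ of the log-likelihood of the first $t$ rounds is therefore
\[
S_t=\sum_{s\le t}(\rho_sb_s+\gamma_sb'_s).
\]
The likelihood is bounded and continuously differentiable in $\theta$. Its gradient is bounded, and vanishes wherever the likelihood does. We may thus integrate by parts against the Gaussian prior for each value of the observations. This gives
\begin{equation}\label{eq:stein}
\EB\ip\theta{z_t}=\tau^2\,\EB\ip{S_{t-1}}{z_t}\le\tau^2\,\EB\max_{x\in\cA}\ip{S_{t-1}}x .
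\end{equation}

\emph{Step 2: comparison with a Gaussian.} We use Lindeberg's replacement method. Define
\[
\Phi(y,M)=\EB\max_{x\in\cA}\ip{y+M^{1/2}Z}x,\qquad
M_t=TI_d+2J\big(Q_t+(T-t)I_d\big).
\]
Because $Q_t\succ0$ and $d\le T$,
\[
M_t\succeq TI_d,\qquad M_0\preceq5JTI_d,\qquad M_{t-1}=M_t+J\big(b_tb_t^\top+b_t'b_t'^\top\big).
\]

Fix $y$, $b$ and $M\succeq TI_d$. The function $\psi(s)=\Phi(y+sb,M)$ is smooth and convex. Let $x^*$ denote the maximizer in $\Phi(y+sb,M)$. Then $\psi'(s)=\EB\ip{x^*}b$, and differentiating the Gaussian density twice gives
\[
|\psi'''(s)|=\Big|\EB\Big[\ip{x^*}b\big(\ip Z{M^{-1/2}b}^2-\norm{M^{-1/2}b}^2\big)\Big]\Big|\le\frac{2\varrho\norm b^3}T .
\]
For $b=b_t$, this is at most $2\varrho/\sqrt T$.

Condition on $\theta$ and the first $t-1$ rounds, which determine $b_t$, $b_t'$ and $M_t$. Let $\gamma$ be a fresh standard Gaussian variable. Taylor's formula, with $\EB\rho_t=0$, $\EB\rho_t^2\le J$ and $\psi''(0)\ge0$, gives
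\[
\EB\psi(\rho_t)\le\EB\psi(\sqrt J\gamma)+C\varrho/\sqrt T .
\]
By convexity, replacing $\gamma_t$ with $\sqrt J\gamma_t$ can only increase the expectation of $\Phi$. Thus, conditionally,
\[
\EB\Phi(S_t,M_t)\le\EB\Phi\big(S_{t-1}+\sqrt J\gamma b_t+\sqrt J\gamma_tb_t',\,M_t\big)+\frac{C\varrho}{\sqrt T}
=\Phi(S_{t-1},M_{t-1})+\frac{C\varrho}{\sqrt T}.
\]
Iterate this bound, and use Jensen's inequality and $\varrho\le\sqrt{2\pi}\,w(\cA)$. For every $t\le T$,
\[
\EB\max_{x\in\cA}\ip{S_t}x\le\EB\Phi(S_t,M_t)\le\sqrt{5JT}\,w(\cA)+C\varrho\sqrt T\le C_2\sqrt T\,w(\cA).
\]
Insert this in \eqref{eq:stein} and average over the seed.
\end{proof}

\end{document}
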